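# Minimax exponents in Wasserstein distance of any order for smooth scalar distributional regression with covariates of low intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the conditional distribution of a bounded real response $Y=f(X)$, where $f$ is an unobserved random function with Hölder smoothness $H>1$, independent of $X$. The law of $X$ is arbitrary on a set of box dimension at most $k$ in $[0,1]^D$, and the error is the integrated Wasserstein distance of order $p\ge1$. When $D\ge 2k$, we determine the minimax rate up to a factor $n^{o(1)}$, for all $p$, $H$ and $k$. There are four regimes. In two of them, the rate is polynomially slower than both that of mean regression and that of estimating a single distribution. The upper bound holds for all $D\ge k$. For $p>1$ and all $D\geq k$, including the full cube, we prove that Stone's exponent $H/(2H+k)$ is the minimax exponent if and only if $k\ge(4p-2)H$.

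**Keywords:** distributional regression, Wasserstein distance, minimax rate of convergence, nonseparable model, intrinsic dimension.

**MSC 2020 subject classification:** 62G05, 62G08, 62C20.

## 1 Introduction

A probabilistic forecast reports the conditional distribution $F_x$ of a response $Y$ given $X=x$. It is natural to ask whether this takes more data than forecasting the mean. For the mean, the benchmark is due to Stone (1980, 1982): a regression function of $k$ variables with smoothness $H$ is estimated at the optimal rate $n^{-H/(2H+k)}$.

Dombry, Modeste and Pic (2023) proved that local averaging is universally consistent for $F_x$ in every Wasserstein distance $\mathcal W_p$. They also showed that Stone's rate is minimax for a real response when $p=1$ and $x\mapsto F_x$ is Hölder continuous, a condition that is only meaningful for $H\le1$. They left the rates for $p>1$ open, including for a real response.

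Several related results are available. Bénézet, Cheng and Jaimungal (2024) bound the $\mathcal W_1$ error of local averaging for Lipschitz families and multivariate responses. Park, Moon and Kim (2026) give minimax rates for Wasserstein losses under Hölder continuity of the conditional laws. Tang and Yang (2025) allow higher smoothness and covariates of low intrinsic dimension. They assume smooth conditional densities on manifolds and use integral probability metrics such as $\mathcal W_1$. Kunkel, Trabs and Gneiting (2026) treat divergences associated with scoring rules. The difficulty when $p>1$ is that $\mathcal W_p$ is very sensitive to regions of low density and does not behave like a norm (Bobkov and Ledoux, 2019; Niles-Weed and Berthet, 2022).

This paper treats higher smoothness and higher order together, without any density assumption. Each individual has its own response curve of smoothness $H>1$, and we observe one point per curve. For bounded real responses, we find the minimax exponent whenever the intrinsic dimension $k$ of the covariates is at most half their ambient dimension. In every ambient dimension, we answer the opening question for $p>1$: the conditional distribution has the same minimax exponent as the mean exactly when $k\ge(4p-2)H$.

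Section 2 recalls some facts on Wasserstein distances and defines the model. Section 3 states the results (Theorems 1 and 2, Corollary 1) and gives applications. The proofs are in Section 4.

## 2 Background

### 2.1 Wasserstein distances on the line

We identify a distribution on $\mathbb R$ with its distribution function. Then

$$\mathcal W_p^p(F,G)=\int_0^1|F^{-1}(u)-G^{-1}(u)|^p\,du .$$

Computing the area between two graphs in two ways gives, for $\rho\ge0$,

$$\int_{\mathbb R}\big(F(y-\rho)-G(y+\rho)\big)_+dy=\int_0^1\big(G^{-1}(u)-F^{-1}(u)-2\rho\big)_+du. \tag{1}$$

Suppose that $F$ and $G$ put no mass on disjoint open intervals $I_j$ of length $\rho$, and let $y_j\in I_j$. Two quantiles separated by $m$ of these intervals are at distance at least $m\rho$. Since $m^p\ge m$,

$$\mathcal W_p^p(F,G)\ge\rho^p\sum_j|F(y_j)-G(y_j)|. \tag{2}$$

### 2.2 Smooth families of conditional distributions

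Fix $H>1$, $L>0$, an integer $D\ge1$, a real number $k\in(0,D]$ and $M\ge2^D$. Let $m=\lceil H\rceil-1$. We denote by $\mathcal H$ the set of functions $f:[0,1]^D\to[0,1]$ whose partial derivatives of orders $1,\dots,m$ are bounded by $L$, those of order $m$ being $(H-m)$-Hölder with constant $L$.

**Definition 1.** The class $\mathcal D$ consists of the distributions $P$ of pairs $(X,Y)$ in $[0,1]^D\times[0,1]$ such that:

a) for all $h\in(0,1]$, the support of the law $\mu$ of $X$ is covered by at most $Mh^{-k}$ cubes of side $h$;

b) $Y=f(X)$, where $f$ is a random element of $\mathcal H$ independent of $X$.

Neither $\mu$ nor its support is known. When $k=D$, condition a) always holds, and the designs are those of Dombry, Modeste and Pic (2023).

For $H\le1$, the analogue of b) says that $x\mapsto F_x$ is $H$-Hölder for $\mathcal W_\infty$, as one sees by taking $f(x)=F_x^{-1}(U)$ with $U$ uniform. For $H>1$, smooth random paths are a usual way to define smooth families of distributions (see e.g. Chewi et al., 2021). The curves may cross, so the conditional quantiles are in general only Lipschitz in $x$.

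For a sample of $n$ independent copies of $(X,Y)$, the minimax risk is

$$R_n=\inf_{\hat F_n}\sup_{P\in\mathcal D}\mathbb E\big[\mathcal W_p^p(\hat F_{n,X},F_X)\big]^{1/p}.$$

## 3 Main results

### 3.1 Rates of convergence

Set

$$s=\frac kH,\qquad b=\frac{s(H-1)}2,\qquad c=\max(b,H-1),$$

so that $c=b$ exactly when $s\ge2$. Define

$$\gamma=\max\{2p,\ 2+s,\ \gamma_1,\ \gamma_2\},\qquad \gamma_1=\frac{p(k+1+2b)}{p+b},\qquad\gamma_2=\frac{p(k+2+2c)}{p+c}.$$

**Theorem 1.** *Let $p\ge1$ and $H>1$. For all $D\ge k$, we have $R_n\le n^{-1/\gamma+o(1)}$. If $D\ge2k$, then*

$$R_n=n^{-1/\gamma+o(1)}.$$

The term $2p$ is already present without covariates, and $2+s$ gives Stone's rate. The terms $\gamma_1$ and $\gamma_2$ come from crossings. On a suitable arithmetic design, many curves with different slopes can all avoid a periodic set of gaps at every design point. Changing their proportions moves mass across the gaps, in a different way at each design point, and this is expensive by (2). This yields $\gamma_1$. A second population of curves can then make small movements that conceal the transfer locally, which yields $\gamma_2$.

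A weaker form of the second mechanism exists in every ambient dimension. For $0<\theta\le1$, put

$$\gamma_2(\theta)=\frac{p\,(2+s+2\theta b+2\theta c)}{p+\theta c}.$$

Since $s+2b=k$, we have $\gamma_2(1)=\gamma_2$.

**Theorem 2.** *Let $p\ge1$, $H>1$ and $D\ge k$. Then $R_n\ge n^{-1/\gamma_0-o(1)}$, where*

$$\gamma_0=\max\Big\{2p,\ 2+s,\ \gamma_2\Big(\frac D{D+k}\Big)\Big\}.$$

**Corollary 1.** *Let $p>1$, $H>1$ and $D\ge k$. Then $R_n=n^{-H/(2H+k)+o(1)}$ if and only if $k\ge(4p-2)H$. Moreover, $R_n=n^{-1/(2p)+o(1)}$ if $k\le2p-2$.*

**Remark 1.** When $D<2k$ and $2p-2<k<(4p-2)H$, our two bounds need not agree, and we leave the exact exponent open. The lower bounds use discrete designs that depend on $n$, so they do not concern the smaller problem in which $X$ is uniform. The estimator depends on the parameters of the class, and we make no claim of computational efficiency.

### 3.2 Estimation up to a shift

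The upper bound is obtained by estimating $F_x(y)$ with a tolerance in $y$. For a function $g(x,y)$, write

$$\|g\|=\int\!\!\int_{-2}^3|g(x,y)|\,dy\,\mu(dx),\qquad\|g\|_+=\|\max(g,0)\|.$$

For a function $G(x,y)$, define

$$\mathcal L_\rho(G,F)=\|F_x(y-\rho)-G(x,y)\|_++\|G(x,y)-F_x(y+\rho)\|_+ .$$

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, are uniform over $\mathcal D$ and over all scales. The notation $A\lessapprox B$ means that $A\le C_\zeta n^\zeta B$ for every $\zeta>0$, where the estimator may depend on $\zeta$. A dyadic number is one of $1,1/2,1/4,\dots$

**Proposition 1.** *Let $\delta\in[1/n,1]$ be dyadic and let $\rho=C\delta\log^2n$ with $C$ large enough. For each of the following values of $t$, there is an estimator $\hat G$ with $\sup_{P\in\mathcal D}\mathbb E\,\mathcal L_\rho(\hat G,F)\lessapprox t$:*

*i) $t=(\delta^{-k}/n)^{1/2}$;*

*ii) if $s\ge2$, $t=(\delta^{2-s}/n)^{1/4}$;*

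*iii) if $s<2$, $t=n^{-1/(2+s)}+\max_{\delta\le\Delta\le1}\min\big\{(\Delta^{3-s}/n)^{1/4},(\Delta^{1-k}/n)^{1/2}\big\}$.*

Local averaging gives i). The main step is ii). We first locate the regions where $F_x$ has little mass. We then run a multiscale procedure separately on each level set of the estimated local mass, so that the bias from regions of high density cannot spread into the gaps.

### 3.3 Applications

**Example 1** (quantile functions). For $p=2$, $R_n^2$ is the minimax integrated squared error for the conditional quantile function. If $H=2$ and $D\ge2k$, Theorem 1 gives the following values.

| Dimension | $k\le2$ | $2\le k\le4$ | $4\le k\le12$ | $k\ge12$ |
|---|---|---|---|---|
| $\gamma$ | $4$ | $\dfrac{2k+8}3$ | $\dfrac{12k+16}{k+8}$ | $2+\dfrac k2$ |

The remaining regime $\gamma=\gamma_1$ occurs for instance when $p=2$, $k=4$ and $H=10$.

**Example 2** (very smooth curves). As $H\to\infty$, Stone's exponent tends to $1/2$, whereas $\gamma$ tends to $2p\max\{1,(2k+1)/(2p+k)\}$. Thus, for $D\ge2k$ and $k>2p-1$, no amount of smoothness removes the effect of the dimension.

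**Example 3** (sliced distance). Let $Y=f(X)\in\mathbb R^d$, with all coordinates of $f$ in $\mathcal H$. Theorems 1 and 2 remain true for the sliced Wasserstein distance of order $p$. For the upper bound, apply the scalar estimator to $1/2+u\cdot Y/(2\sqrt d)$ for each direction $u$. Then choose a distribution whose projections are nearly closest to these estimates, and use the triangle inequality. For the lower bounds, take $Y$ on a coordinate axis.

## 4 Proofs

### 4.1 Two lemmas

The first lemma is a bracketed form of the minimum distance method of Yatracos (1985). In Sections 4.1–4.3, integrals in $y$ are over $[-2,3]$, except in convolutions.

**Lemma 1.** *Let $Z^\pm(X,Y;y)$ be known functions, and put $u^\pm(x,y)=\mathbb E[Z^\pm(X,Y;y)\mid X=x]$. Let $\mathcal N$ be a finite set of functions $v(x,y)$. Assume that $\int|Z^\pm|\,dy$ and $\int|v|\,dy$ never exceed $\beta$. There is an estimator $\hat v\in\mathcal N$ such that, for all $v^-,v,v^+\in\mathcal N$,*

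$$\begin{aligned}\mathbb E\big[\|v^--\hat v\|_++\|\hat v-v^+\|_+\big]\le{}&\|v^--u^-\|_++\|u^--v\|_++\|v-u^+\|_+\\&+\|u^+-v^+\|_++C\beta\sqrt{\log(2|\mathcal N|)/n}.\end{aligned}$$

*Proof.* Let $w$ range over the indicators $1_{\{v'>v''\}}$ with $v',v''\in\mathcal N$, and write $\langle w,g\rangle=\iint wg\,dy\,d\mu$. Define

$$S(v)=\max_w\langle w,u^--v\rangle+\max_w\langle w,v-u^+\rangle.$$

Let $\hat v$ minimize the empirical version of $S$, in which $u^\pm$ is replaced by $Z^\pm$ and the expectation by the sample mean. At most $2|\mathcal N|^3$ means are involved, each with terms bounded by $2\beta$. Hoeffding's inequality gives

$$\mathbb ES(\hat v)\le S(v)+C\beta\sqrt{\log(2|\mathcal N|)/n}.$$

Clearly $S(v)\le\|u^--v\|_++\|v-u^+\|_+$. Finally, the choices $w=1_{\{v^->\hat v\}}$ and $w=1_{\{\hat v>v^+\}}$ show that

$$\|v^--\hat v\|_++\|\hat v-v^+\|_+\le S(\hat v)+\|v^--u^-\|_++\|u^+-v^+\|_+.\qquad\square$$

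When $Z^-=Z^+$ has conditional mean $u$, the lemma gives

$$\mathbb E\|\hat v-u\|\lesssim\min_{v\in\mathcal N}\|v-u\|+\beta\sqrt{\log(2|\mathcal N|)/n}. \tag{3}$$

Let $\Delta_0$ be the dyadic number in $(1/(2n),1/n]$. For dyadic $\eta\ge\Delta_0$, take a grid of cubes whose side is a small multiple of $\eta^{1/H}$. At most $C\eta^{-s}$ of them meet the support of $\mu$. On each of these, replace $f\in\mathcal H$ by a Taylor polynomial, round the coefficients to a small multiple of $\eta$, and clip the values to $[0,1]$. Put zero elsewhere.

The resulting function $f_\eta$ satisfies $|f-f_\eta|\le\eta$ on the support of $\mu$. As $f$ and $\mu$ vary, $f_\eta$ ranges over a set whose log-cardinality is $\lesssim\eta^{-s}\log n$, including the choice of the cubes.

The next lemma applies Maurey's sampling argument (Pisier, 1981) to successive approximations, as in multilevel Monte Carlo (Giles, 2008).

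**Lemma 2.** *Let $\Delta_0\le\eta\le\Delta\le1$ be dyadic. Let $\Phi(x,z;y)$ satisfy $|\Phi|\le1$ and $\int|\Phi|\,dy\lesssim\Delta$ for $z\in[0,1]$. If $\eta<\Delta$, assume also that*

$$\int|\Phi(x,z;y)-\Phi(x,z';y)|^2dy\lesssim|z-z'|^2/\Delta.$$

*Put $t=\big(\Delta\max(\Delta^{2-s},\eta^{2-s})/n\big)^{1/4}$. There is a finite set $\mathcal N$, not depending on $P$, such that $\int|v|\,dy\lessapprox\Delta$ for all $v\in\mathcal N$, and*

$$\Delta\sqrt{\log(2|\mathcal N|)/n}\lessapprox t,\qquad\min_{v\in\mathcal N}\big\|v-\mathbb E_f\Phi(x,f_\eta(x);y)\big\|\lessapprox t\quad\text{for all }P\in\mathcal D .$$

*If $\eta=\Delta$, each $v$ is zero or an average of functions of the form $\Phi(x,g(x);y)$.*

*Proof.* Write $\Phi(x,f_\eta(x);y)=\sum_\rho g_\rho$, the sum being over dyadic $\rho\in[\eta,\Delta]$, with

$$g_\Delta=\Phi(x,f_\Delta(x);y),\qquad g_\rho=\Phi(x,f_\rho(x);y)-\Phi(x,f_{2\rho}(x);y)\quad(\rho<\Delta).$$

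The squared norm of $g_\rho$ in $L^2(\mu\otimes dy)$ is $\lesssim\rho^2/\Delta$. Let $N_\rho=\lfloor\rho^2/(\Delta t^2)\rfloor$. A variance computation shows that some average of $N_\rho$ realizations of $g_\rho$ is within $Ct$ of $\mathbb E_fg_\rho$ in $L^2$, and hence in $\|\cdot\|$. If $N_\rho=0$, the zero function has this property.

Let $\mathcal N$ consist of all possible sums of such averages. There are $O(\log n)$ levels, and

$$\log|\mathcal N|\lessapprox\sum_\rho N_\rho\rho^{-s}\lessapprox\frac{\max(\Delta^{2-s},\eta^{2-s})}{\Delta t^2}=\frac{nt^2}{\Delta^2}.$$

Since also $\Delta/\sqrt n\le t$, the claims follow. $\square$

### 4.2 Proof of Proposition 1

Fix a smooth probability density $K$ supported in $[-1,1]$, with distribution function $\bar K$, and let $K_\Delta=K(\cdot/\Delta)/\Delta$. Define

$$\Phi_1(z;y)=\bar K(y-z)-\bar K(y),\qquad\Phi_\Delta(z;y)=\bar K\Big(\frac{y-z}\Delta\Big)-\bar K\Big(\frac{y-z}{2\Delta}\Big)\quad(\Delta\le1/2).$$

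These functions satisfy the assumptions of Lemma 2, and $\int|\Phi_\Delta(z;y)-\Phi_\Delta(z';y)|\,dy\le2|z-z'|$. If $Z$ has distribution $G$, then, summing over dyadic $\Delta$,

$$G*K_\delta=\bar K+\sum_{\delta\le\Delta\le1}\mathbb E\,\Phi_\Delta(Z;\cdot). \tag{4}$$

*Proof of i).* Use a grid of cubes $Q$ of side $\delta$. For $x\in Q$, let $\hat G(x,\cdot)$ be the empirical distribution function of the responses in $Q$, or zero if there is none. Let $F_Q$ be the law of $Y$ given $X\in Q$. The curves are Lipschitz, so

$$F_x(y-C\delta)\le F_Q(y)\le F_x(y+C\delta).$$

Conditioning on the number of observations in $Q$ gives $\mathbb E|\hat G(x,y)-F_Q(y)|\lesssim(n\mu(Q))^{-1/2}$. At most $C\delta^{-k}$ cubes have positive mass, and the Cauchy–Schwarz inequality concludes. $\square$

*Proof of iii).* We have $F_x(y-\delta)\le F_x*K_\delta(y)\le F_x(y+\delta)$. By (4), it is enough to estimate each $u_\Delta(x,y)=\mathbb E_f\Phi_\Delta(f(x);y)$, $\Delta\ge\delta$, in the norm $\|\cdot\|$. We apply (3) with one of two sets $\mathcal N$.

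The first is given by Lemma 2 with $\eta=\Delta_0$. Since $s<2$, the error is $\lessapprox(\Delta^{3-s}/n)^{1/4}+1/n$.

For the second, put $t_0=n^{-1/(2+s)}$ and $\tau=\min(t_0^{1/H},\Delta n^{-\zeta})$. On each grid cube $Q$ of side $\tau$ meeting the support of $\mu$, replace $f$ by a Taylor polynomial. This changes $u_\Delta$ by at most $Ct_0$ in norm. On $Q\times[-2,3]$, the new function has partial derivatives of every order $j$ bounded by $C_j\Delta^{-j}$. On the product of $Q$ with an interval of length $\Delta n^{-\zeta}$, it is therefore within $C_\zeta/n$ of a polynomial of degree $\lceil1/\zeta\rceil$ with rounded coefficients.

Let $\mathcal N$ be the set of all piecewise polynomials obtained in this way as $P$ varies. They satisfy $\int|v|\,dy\le C_\zeta\Delta$, and $\log|\mathcal N|\le C_\zeta\tau^{-k}\Delta^{-1}n^\zeta\log n$. Since $t_0^{-s}/n=t_0^2$, the error in (3) is

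$$\lessapprox t_0+(\Delta\tau^{-k}/n)^{1/2}\lessapprox t_0+(\Delta^{1-k}/n)^{1/2}.$$

We choose the better set for each $\Delta$ and sum over the $O(\log n)$ scales. $\square$

*Proof of ii).* Let $t=(\delta^{2-s}/n)^{1/4}$ and split the sample into two halves.

*Step 1: locating the mass.* Define $m_\rho(x,y)=\mathbb P_f(|f(x)-y|\le\rho)$, and let $m'_\rho$ be the same quantity for $f_\delta$. On the support of $\mu$,

$$m_\delta\le m'_{2\delta}\le m_{3\delta}\le m'_{4\delta}\le m_{5\delta}\le m'_{6\delta}\le m_{7\delta}.$$

Lemma 2 with $\eta=\Delta=\delta$ provides finite sets approximating $m'_{2\delta}$, $m'_{4\delta}$ and $m'_{6\delta}$. Apply Lemma 1 to their union and to the first half of the sample, with $Z^-=1_{\{|Y-y|\le3\delta\}}$ and $Z^+=1_{\{|Y-y|\le5\delta\}}$. We obtain $\hat m$ such that $0\le\hat m\le1$, $\int\hat m\,dy\lesssim\delta$, and

$$\mathbb E\,e\lessapprox t,\qquad\text{where } e=\|m_\delta-\hat m\|_++\|\hat m-m_{7\delta}\|_+. \tag{5}$$

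*Step 2: estimation on a level set.* We condition on the first half. For dyadic $\lambda\in[\Delta_0,1]$, the sets

$$E_\lambda(x)=\{y\in[0,1]:\lambda/2<\max(\hat m(x,y),\Delta_0)\le\lambda\}$$

partition $[0,1]$, and their lengths satisfy $\lambda|E_\lambda(x)|\lesssim\delta$. Fix $\lambda$ and define

$$\iota_x(z)=|E_\lambda(x)\cap[0,z]|.$$

This map is nondecreasing and 1-Lipschitz. It sends Lebesgue measure on $E_\lambda(x)$ to Lebesgue measure on $I_x=[0,|E_\lambda(x)|]$. For almost every $y\in E_\lambda(x)$, we have $\iota_x(z)\le\iota_x(y)$ if and only if $z\le y$.

Let $V_x$ and $V'_x$ be the distribution functions of $\iota_x(f(x))$ and $\iota_x(f_\delta(x))$. They agree outside $I_x$. For almost every $y\in E_\lambda(x)$,

$$V_x(\iota_x(y))=F_x(y),\qquad|V_x-V'_x|(\iota_x(y))\le m_\delta(x,y). \tag{6}$$

Consequently, $\big\||V-V'|-\lambda1_{I_x}\big\|_+\le e$.

For dyadic $\Delta\in[\Delta_0,1]$, let $Z=\Phi_\Delta(\iota_X(Y);y)$, with conditional mean $u$. Put

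$$u'=\mathbb E_f\Phi_\Delta(\iota_x(f_\delta(x));y),\qquad T=\lambda1_{I_x}*(K_\Delta+K_{2\Delta}).$$

Since $|u-u'|\le|V-V'|*(K_\Delta+K_{2\Delta})$, we have

$$\big\||u-u'|-T\big\|_+\le2e,\qquad0\le T\le2\lambda,\qquad\int T\,dy\lesssim\delta.$$

Apply Lemma 2 to $\Phi_\Delta(\iota_x(z);y)$ with the pair of scales $(\delta,\max(\delta,\Delta))$. As $s\ge2$, its error parameter is at most $t$. Let $\mathcal N$ be the resulting set, and let $v\in\mathcal N$ approximate $u'$.

Now use Lemma 1 on the second half of the sample, with $Z^\pm=Z\pm T$, the set $\mathcal N\cup(\mathcal N+2T)\cup(\mathcal N-2T)$, and $v^\pm=v\pm2T$. Here $\beta\lessapprox\max(\delta,\Delta)$. After averaging over the first half and using (5), we get an estimator $\hat v_\Delta$ with

$$\mathbb E\big\||\hat v_\Delta-u|-3T\big\|_+\lessapprox t.$$

Set $\hat V_\lambda=\bar K+\sum_\Delta\hat v_\Delta$, and let $\kappa\asymp\log n$ be six times the number of scales. By (4) and the bound $\|V*K_{\Delta_0}-V\|\le1/n$,

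$$\mathbb E\big\||\hat V_\lambda-V|-\kappa\lambda\big\|_+\lessapprox t. \tag{7}$$

*Step 3: converting the tolerance into a shift.* For $y\in E_\lambda(x)$, define $U(x,y)=\hat V_\lambda(x,\iota_x(y))+\kappa\lambda$, where $\iota_x$ is the map attached to $\lambda$. Put $U=0$ for $y<0$ and $U=1$ for $y>1$. On $E_\lambda(x)$ we have $\lambda\le2\hat m+2/n$. Summing over $\lambda$, Equations (5)–(7) give

$$\mathbb E\big[\|F-U\|_++\|U-F-4\kappa m_{7\delta}\|_+\big]\lessapprox t. \tag{8}$$

Both positive parts vanish for $y\notin[0,1]$.

Let $\xi$ be exponential with mean $84\kappa\delta$, and set $\hat G(x,y)=\mathbb E_\xi U(x,y-\xi)$. For every real $w$,

$$\mathbb P(\xi\le w)+4\kappa\,\mathbb P(|\xi-w|\le7\delta)\le1_{\{w\ge-7\delta\}}.$$

Indeed, the left side vanishes for $w<-7\delta$. For $|w|\le7\delta$, it is at most $1/(12\kappa)+2/3$. For $w>7\delta$, the inequality reduces to $8\kappa\sinh(1/(12\kappa))\le1$.

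Taking $w=y-f(x)$ and averaging over $f$, we find

$$\mathbb E_\xi\big[F_x(y-\xi)+4\kappa m_{7\delta}(x,y-\xi)\big]\le F_x(y+7\delta).$$

Also, $\mathbb E_\xi F_x(y-\xi)\ge F_x(y-84\kappa\delta\log n)-1/n$. Convolution does not increase the errors in (8), so $\mathbb E\,\mathcal L_\rho(\hat G,F)\lessapprox t$. $\square$

### 4.3 Proof of Theorem 1 (upper bound)

Let $\varepsilon=n^{-1/\gamma}$. For dyadic $\delta\in[\varepsilon,1]$, let $t_\delta$ be the best bound in Proposition 1, with estimator $\hat G_\delta$ and shift $\rho_\delta$. We first show that

$$\delta^{p-1}t_\delta\lesssim\varepsilon^p. \tag{9}$$

Define $\delta_1,\delta_2\in[\varepsilon,1]$ by $\delta_1^{p+b}=\delta_2^{p+c}=\varepsilon^p$. The definition of $\gamma$ gives

$$n\ge\varepsilon^{-2p},\qquad n\ge\varepsilon^{-2-s},\qquad n\ge\delta_1^{-(k+1+2b)},\qquad n\ge\delta_2^{-(k+2+2c)}.$$

Using $k=s+2b$, one checks that each expression below is at most $\varepsilon^p$ at both endpoints of the indicated interval. Being monotone in $\delta$, it is at most $\varepsilon^p$ on the whole interval.

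| Expression | Interval |
|---|---|
| $\delta^{p-1}(\delta^{-k}/n)^{1/2}$ | $[\delta_2,1]$ |
| $\delta^{p-1}(\delta^{2-s}/n)^{1/4}$, when $s\ge2$ | $[\varepsilon,\delta_2]$ |
| $\delta^{p-1}(\delta^{1-k}/n)^{1/2}$ | $[\delta_1,1]$ |
| $\delta^{p-1}(\delta^{3-s}/n)^{1/4}$ | $[\varepsilon,\delta_1]$ |

The first two rows prove (9) when $\delta\ge\delta_2$ or $s\ge2$. Suppose now that $s<2$ and $\delta\le\delta_2$. Then $c=H-1$, so $n^{-1/(2+s)}\le\delta_2^H$, and hence $\delta^{p-1}n^{-1/(2+s)}\le\varepsilon^p$. The last two rows control the other term in iii), because $\delta^{p-1}\le\Delta^{p-1}$ for $\Delta\geq\delta$. This proves (9).

Let $\mathcal L_{\rho,x}$ denote $\mathcal L_\rho$ before integration in $x$. For a distribution $G$ on $[0,1]$, define

$$S_x(G)=\sum_\delta\delta^{p-1}\mathcal L_{\rho_\delta,x}(\hat G_\delta,G).$$

This criterion is continuous for $\mathcal W_1$. Let $\hat F_{n,x}$ be the first element of a fixed dense sequence that minimizes it within $1/n$.

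For $0\le z\le1$, we have

$$z^p\lessapprox\varepsilon^p+\sum_\delta\delta^{p-1}(z-2\rho_\delta)_+.$$

Indeed, unless $z\lesssim\varepsilon\log^2n$, one of the scales satisfies $z/8<\rho_\delta\le z/4$. Apply this to the distance between the quantiles of $\hat F_{n,x}$ and $F_x$. Then use (1) in both directions, inserting $\hat G_\delta(x,y)$ between the two distribution functions. We obtain

$$\mathcal W_p^p(\hat F_{n,x},F_x)\lessapprox\varepsilon^p+S_x(\hat F_{n,x})+S_x(F_x)\le\varepsilon^p+2S_x(F_x)+1/n.$$

By Proposition 1 and (9), $\mathbb ES_X(F_X)\lessapprox\varepsilon^p$, which concludes the proof. $\square$

### 4.4 Proof of Theorem 1 (lower bound) and Theorem 2

It is enough to construct models with bounded designs, some constant in condition a), and curves on $\mathbb R^D$ whose Hölder norms are uniformly bounded on bounded sets. Such models enter $\mathcal D$ after the change $(X,Y)\mapsto(\epsilon_1X,\tfrac12+\epsilon_2Y)$, where first $\epsilon_1$ and then $\epsilon_2$ is chosen to be a small constant.

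We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2).

**Lemma 3.** *Let $\Sigma\subset\{-1,1\}^N$ have at least $2^{N-1}$ elements, with $N$ large. Let $P_\sigma$, $\sigma\in\Sigma$, be models with the same design $\mu$, and suppose that $n\chi^2(P_\sigma,P_0)\le N/32$ for some law $P_0$. Assume that $\int\mathcal W_p^p(F^\sigma_x,F_x^{\sigma'})\,d\mu\ge\epsilon^p$ whenever $\sigma$ and $\sigma'$ differ in at least $N/4$ places. Then the minimax risk over these models is $\gtrsim\epsilon$.*

*Proof.* A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Hence $\Sigma$ contains at least $e^{N/8}/2$ points at mutual distances at least $N/4$. The Kullback–Leibler divergence is bounded by $\chi^2$, so Fano's inequality shows that every test among them has error at least $1/2$. The triangle inequality concludes. $\square$

We fix a smooth function $B$ equal to $1$ on $[-1,1]^D$ and supported in $(-2,2)^D$. We also fix a 1-Lipschitz function $\Theta$ equal to $1$ on $[-1,2]$ and to $0$ outside $[-2,3]$. For small $h$, let

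$$\mathcal C_h=4h\,\{0,\dots,\lceil h^{-k/D}\rceil-1\}^D.$$

This set has $\asymp h^{-k}$ points and diameter $\lesssim h^{1-k/D}$. It is therefore covered by $\lesssim\rho^{-k}$ cubes of side $\rho$, for every $\rho\le1$.

*Step 1: the exponents $2p$ and $2+s$.* Constant curves with Bernoulli laws of parameters $1/2$ and $1/2+1/(4\sqrt n)$ give $R_n\gtrsim n^{-1/(2p)}$, by the two-point method.

Next, let $h=\delta^{1/H}$, let $\mu$ be uniform on $\mathcal C_h$, and let $G$ be uniform on $[-2,3]$. For $a\in\mathcal C_h$, put $G_a=G+\delta\sigma_a\Theta$. With $U$ uniform on $(0,1)$, these conditional laws are realized by the curves

$$x\mapsto G^{-1}(U)+\sum_aB\Big(\frac{x-a}h\Big)\big(G_a^{-1}(U)-G^{-1}(U)\big). \tag{10}$$

The bumps have disjoint supports and heights $\lesssim h^H$, so the Hölder norms are bounded. Here $N\asymp\delta^{-s}$, $\chi^2\lesssim\delta^2$ and $\epsilon\asymp\delta$. Lemma 3, with $\delta$ a small multiple of $n^{-1/(2+s)}$, gives $R_n\gtrsim n^{-1/(2+s)}$.

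*Step 2: an arithmetic design.* Fix an integer $\ell\ge1$, with $\ell=1$ unless $D\ge2k$. Constants may now depend on $\ell$. For a large prime $q$, set

$$Q=\lceil10D\ell^2q^{D/k}\rceil,\qquad\delta=(qQ^\ell)^{-H/(H-1)},\qquad\tau=q\delta,\qquad h=\tau Q^\ell=\delta^{1/H}.$$

Let $\mathcal U$ be the set of sequences $u=(u_0,\dots,u_{\ell-1})$ with $u_i\in\{0,\dots,q-1\}^D$, and let $r=|\mathcal U|=q^{D\ell}$. With $\theta=D\ell/(D\ell+k)$, we have

$$r\asymp(h/\tau)^k\asymp\delta^{-2\theta b},\qquad\tau^H\asymp\delta^{1+\theta(H-1)},\qquad q\lesssim\delta^{-(1-\theta)}. \tag{11}$$

The design $\mu$ is uniform on the set $\mathcal X$ of points

$$x(a,u)=a+\tau\sum_iQ^iu_i,\qquad a\in\mathcal C_h,\ u\in\mathcal U.$$

In the supremum norm, these points are $\tau$-separated and $x(a,u)$ is within $h$ of $a$. Moreover, $|\mathcal X|\asymp\tau^{-k}\asymp\delta^{-s-2\theta b}$.

Condition a) is clear at scales below $\tau$ or above $h$. Consider a scale $\rho=\tau Q^iw$, with $0\le i<\ell$ and $1\le w<Q$. There are $\lesssim h^{-k}Q^{k(\ell-1-i)}$ choices for $a$ and the digits of index larger than $i$. For each choice, the corresponding points are covered by $\lesssim\max(1,q/w)^D\lesssim(Q/w)^k$ cubes of side $\rho$. The total is $\lesssim\rho^{-k}$, as required.

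For $v\in\mathcal U$, define the slope $\beta_v=q^{-1}\sum_jQ^{-j}v_j\in[0,2]^D$. Then

$$\frac{\beta_v\cdot(x(a,u)-a)}\delta=z(u,v)+\phi(u,v),\qquad z(u,v)=\sum_{i\ge j}Q^{i-j}u_i\cdot v_j\in\mathbb Z, \tag{12}$$

where $\phi$ collects the terms with $i<j$. If $\ell=1$, then $\phi=0$. Otherwise $0\le\phi\le D\ell^2q^2/Q\le1/10$. This is the only place where $D\ge2k$ is used. The alignment (12) is in the spirit of the lattice examples for exceptional projections (Kaufman and Mattila, 1975).

*Step 3: a biorthogonal system.* Write $\mathrm e(y)=\exp(2\pi\mathrm iy)$. Call a real number $\omega$ *admissible* if $|\omega-j/q|\le q^{-3}$ for some $j\in\{1,\dots,q-1\}$. We claim that for admissible $\omega$, the matrix

$$A_\omega=\big(r^{-1/2}\mathrm e(-\omega z(u,v))\big)_{u,v\in\mathcal U}$$

has smallest singular value at least $2^{-D\ell}$.

The matrix $(q^{-1/2}\mathrm e(-\omega ii'))_{0\le i,i'<q}$ is unitary at $\omega=j/q$. Moving $\omega$ by at most $q^{-3}$ changes it by at most $2\pi q^{-1/2}\le1/2$ in Frobenius norm. Taking tensor powers proves the claim for one digit.

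For more digits, write $u=(u_0,u')$ and $v=(v_0,v')$. Then

$$z(u,v)=u_0\cdot v_0+v_0\cdot\sum_{i\ge1}Q^iu_i+z(u',v').$$

As in the fast Fourier transform, $A_\omega$ is thus the composition of three maps: the matrix with $\ell-1$ digits acting on $v'$, a diagonal unitary matrix, and the one-digit matrix acting on $v_0$. The claim follows by induction.

Put $w_\omega(v,u)=\sqrt r\,(A_\omega^{-1})_{v,u}$. Then

$$\frac1r\sum_v\mathrm e(-\omega z(u,v))\,w_\omega(v,u')=1_{\{u=u'\}}. \tag{13}$$

For every complex function $\kappa$ on $\mathcal U$ with $|\kappa|\le1$, the bound on $A_\omega^{-1}$ also gives

$$\sum_u|w_\omega(v,u)|^2\lesssim r,\qquad\sum_u\Big|\frac1r\sum_v\kappa(v)w_\omega(v,u)\Big|^2\lesssim1. \tag{14}$$

*Step 4: moving mass across gaps.* Consider finitely many patterns

$$\psi_\alpha(j)=\operatorname{Re}\sum_\omega\hat\psi_\alpha(\omega)\mathrm e(\omega j),\qquad j\in\mathbb Z,$$

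whose frequencies are admissible and which satisfy

$$\sum_\alpha\Big(\sum_\omega|\hat\psi_\alpha(\omega)|\Big)^2\lesssim\Lambda,\qquad\Lambda:=\log^2(1/\delta). \tag{15}$$

For signs $\sigma=(\sigma_{x,\alpha})$ indexed by design points and patterns, define $\Psi_x=\sum_\alpha\sigma_{x,\alpha}\psi_\alpha$ and

$$g_a(j,v)=\sum_{u,\alpha}\sigma_{x(a,u),\alpha}\operatorname{Re}\sum_\omega\hat\psi_\alpha(\omega)\mathrm e(\omega j)\,w_\omega(v,u).$$

By (13),

$$\frac1r\sum_vg_a\big(j-z(u,v),v\big)=\Psi_{x(a,u)}(j). \tag{16}$$

Let $C_0$ be a constant larger than $2+\max|\beta_v\cdot x|$, the maximum being over $v\in\mathcal U$ and $x\in\mathcal X$. Put $j_0=\lfloor1/\delta\rfloor$, $j_1=\lceil C_0/\delta\rceil$ and $\nu_{a,v}=\lfloor\beta_v\cdot a/\delta\rfloor$. Let $0<t\le\delta^{1+\theta b}/\Lambda^2$.

Draw independently $S$ uniform on $\{-j_1,\dots,j_1\}$, $v$ uniform on $\mathcal U$, and $\xi$ uniform on $[0,1/10]$. Given these, draw independent Bernoulli variables $J_a$ with parameters

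$$\tfrac12-(2j_1+1)\,t\,g_a(S+\nu_{a,v},v). \tag{17}$$

We restrict $\sigma$ below so that these numbers lie in $[0,1]$. The *moving curve* is

$$f(x)=\delta(S+\xi)+\beta_v\cdot x+\delta\sum_{a\in\mathcal C_h}B\Big(\frac{x-a}h\Big)\Big(J_a+\nu_{a,v}-\frac{\beta_v\cdot a}\delta\Big).$$

Its Hölder norm is bounded because $\delta=h^H$. At $x=x(a,u)$, Equation (12) gives

$$f(x)/\delta=S+\nu_{a,v}+z(u,v)+J_a+\xi+\phi(u,v)\in\mathbb Z+[0,1/5].$$

Hence $f(x)$ avoids all the gaps $I_j=(\delta(j+\tfrac12),\delta(j+1))$.

Let $\mathcal E_x$ be the distribution function of $f(x)$, minus its value for $t=0$. With $\kappa_j(v)=1_{\{|j-z(u,v)-\nu_{a,v}|\le j_1\}}$, we have

$$\mathcal E_x(y)=\frac tr\sum_{j,v}\kappa_j(v)\,g_a(j-z(u,v),v)\;\mathbb P_\xi\big(j\le y/\delta-\xi-\phi(u,v)<j+1\big).$$

For $0\le j<j_0$ we have $\kappa_j\equiv1$, so (16) yields

$$\mathcal E_x=t\,\Psi_x(j)\quad\text{on }I_j. \tag{18}$$

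On any gap, $\mathcal E_x/t$ is an average of the form $r^{-1}\sum_v\kappa(v)g_a(j(v),v)$ with $|\kappa|\le1$. The derivative $\mathcal E_x'$ is piecewise constant, and each of its values is $10t/\delta$ times a difference of two such averages. The total number of these averages, and of the values of $g_a$ used in (17), is polynomial in $1/\delta$.

Each average is a linear form in $\sigma$. By (14) and (15), the sum of its squared coefficients is $\lesssim\Lambda$. The same holds for $g_a(j,v)/\sqrt r$. By Hoeffding's inequality, for uniform random signs each form exceeds $\Lambda$ in absolute value with probability at most $2e^{-\Lambda/C}$. For large $q$, there is therefore a set $\Sigma$ containing at least half of all sign vectors on which

$$|g_a|\le\Lambda\sqrt r,\qquad|\Psi_x(j)|\le\Lambda,\qquad|\mathcal E_x|\lesssim\Lambda t,\qquad|\mathcal E_x'|\lesssim\Lambda t/\delta \tag{19}$$

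for all the arguments used above. By (11) and the bound on $t$, the parameters (17) lie in $[0,1]$ for $\sigma\in\Sigma$.

Finally, given a set $\mathcal J\subset\{0,\dots,j_0-1\}$, let $G$ be the uniform distribution on

$$\Omega=[-3C_0,3C_0]\setminus\bigcup_{j\in\mathcal J}I_j .$$

At design points, the moving curves take their values in $\Omega$. Under $P_\sigma$, the response curve is a moving curve with probability $1/2$. Otherwise it is a *background curve*, specified below. The reference law $P_0$ has $t=0$ and constant background curves with law $G$. Its conditional densities are bounded below on $\Omega$ by a positive constant.

*Step 5: the exponent $\gamma_2(\theta)$.* Use a single pattern $\psi$, which is odd, $q$-periodic and equal to $1$ on $\{1,\dots,(q-1)/2\}$. It has mean zero, so its frequencies are admissible. Summing geometric series gives $\sum_\omega|\hat\psi(\omega)|\lesssim\log q$, so (15) holds. Take

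$$\mathcal J=\{0\le j<j_0:\psi(j)=1\},\qquad t=\delta^{1+\theta c}/\Lambda^2.$$

Then $|\mathcal J|\asymp1/\delta$. For $x\in\mathcal X$, define

$$G_x=G+t\sigma_x\Theta-\mathcal E_x.$$

By (18), the continuous function $G_x-G$ vanishes outside $\Omega$. By (19), its slope tends to zero uniformly. Thus $G_x$ is a distribution on $\Omega$ that gives each component of $\Omega$ the same mass as $G$. The quantiles of $G_x$ and $G$ at a given level lie in the same component, so (11) and (19) give

$$|G_x^{-1}-G^{-1}|\lesssim\Lambda t\lesssim\tau^H.$$

As in (10), the background curve

$$G^{-1}(U)+\sum_{x\in\mathcal X}B\big(4(\cdot-x)/\tau\big)\big(G_x^{-1}(U)-G^{-1}(U)\big)$$

has bounded Hölder norm, and its law at $x\in\mathcal X$ is $G_x$.

In the mixture, the terms $\mathcal E_x$ cancel:

$$F^\sigma_x=F_x^0+\tfrac t2\,\sigma_x\Theta.$$

Since $\Theta'$ is bounded and supported in $\Omega$, we have $\chi^2(P_\sigma,P_0)\lesssim t^2$. On the other hand, all the intervals $I_j$ with $j\in\mathcal J$ are gaps of $F_x^\sigma$. By (2), $\mathcal W_p^p(F^\sigma_x,F_x^{\sigma'})\gtrsim\delta^{p-1}t$ whenever $\sigma_x\ne\sigma_x'$.

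Let $q$ be the smallest prime such that $n\le\delta^{-(2+s+2\theta b+2\theta c)}$. By Bertrand's postulate, the two sides are comparable. Lemma 3 applies with $N=|\mathcal X|\asymp\delta^{-s-2\theta b}$ and gives

$$R_n^p\gtrsim\delta^{p+\theta c}/\Lambda^2,\qquad\text{hence}\qquad R_n\ge n^{-1/\gamma_2(\theta)-o(1)}.$$

Taking $\ell=1$ and recalling Step 1 proves Theorem 2. If $D\ge2k$, then $\ell$ is arbitrary, $\theta$ can be taken arbitrarily close to $1$, and $R_n\ge n^{-1/\gamma_2-o(1)}$.

*Step 6: the exponent $\gamma_1$.* Assume that $D\ge2k$ and take $\ell\ge2$, so that $\delta q^3\to0$ by (11). Let $\mathcal A$ be the set of integers $\alpha$ with $|\alpha/j_0-1/q|\le q^{-3}$. Then $|\mathcal A|\asymp1/(\delta q^3)$. Choose

$$\psi_\alpha(j)=|\mathcal A|^{-1/2}\cos(2\pi\alpha j/j_0),\qquad\mathcal J=\{0,\dots,j_0-1\},\qquad t=\delta^{1+\theta b}/\Lambda^2.$$

Condition (15) holds. The background curves are now constant with law $G$, so that $F_x^\sigma=F_x^0+\mathcal E_x/2$. By (11) and (19),

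$$\chi^2(P_\sigma,P_0)\lesssim\delta^{2\theta b}/\Lambda^2,\qquad N=|\mathcal X||\mathcal A|\gtrsim\delta^{-1-s-2\theta b+3(1-\theta)}.$$

The patterns are orthogonal on $\mathcal J$. If $\sigma$ and $\sigma'$ differ in at least $N/4$ places, the average of $|\Psi^\sigma_x(j)-\Psi^{\sigma'}_x(j)|^2$ over $\mathcal X\times\mathcal J$ is therefore at least $1/2$. By (19), the average absolute difference is at least $1/(4\Lambda)$. Equations (2) and (18) then give

$$\int\mathcal W_p^p(F_x^\sigma,F_x^{\sigma'})\,\mu(dx)\gtrsim\delta^{p-1}t/\Lambda=\delta^{p+\theta b}/\Lambda^3.$$

Let $q$ be the smallest prime such that $n\le\delta^{-(1+s+4\theta b-3(1-\theta))}$, and apply Lemma 3. As $\ell\to\infty$,

$$\frac{p\,\big(1+s+4\theta b-3(1-\theta)\big)}{p+\theta b}\longrightarrow\frac{p(k+1+2b)}{p+b}=\gamma_1.$$

Hence $R_n\ge n^{-1/\gamma_1-o(1)}$. Together with Steps 1 and 5, this completes the proof of Theorem 1. $\square$

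### 4.5 Proof of Corollary 1

Since $b/c=\min(1,s/2)$, the number $\gamma_2(\theta)$ is the mean of $2+s$ and $p\min(4,2+s)$ with weights $p$ and $\theta c$.

If $2+s<4p$ and $p>1$, the second of these numbers is strictly larger than the first. Thus $\gamma_2(\theta)>2+s$, and Theorem 2 excludes Stone's exponent. If $2+s\ge4p$, then $c=b$ and $\gamma_1\le\gamma_2\le2+s$, so that $\gamma=\gamma_0=2+s$.

Finally, $\gamma_1$ is a weighted mean of $k+1$ and $2p$, and $\gamma_2$ is a weighted mean of $k+2$ and $2p$. If $k+2\le2p$, it follows that $\gamma=\gamma_0=2p$. $\square$
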